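# How many change-points must be missed in a stream of stationary graph signals?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the segmentation of a stream of stationary Gaussian graph signals whose changes in the mean all lie in one unknown set of $s$ out of $p$ graph frequencies. We determine, up to universal constants, how many change-points must be missed by a detector that raises no false alarm. Let $E$ be the energy of each change, $N$ the ratio of the time-horizon to the minimal spacing, and $L=\log N$. For $L+\sqrt{sL}\ll E\ll\sqrt{pL}$, the answer is $(s/E+s^2/E^2)\log(pL/E^2)$, capped at $N$. Almost all the changes of a long stream can therefore be found polynomially below the known optimal threshold for finding all of them. The upper bound comes from an oracle inequality for the change-points themselves. It is satisfied by a detector that knows neither the sparsity, the spacing, nor the power spectral density. Under a planted clique conjecture we also find the optimal exponent in polynomial time: the number of misses becomes the geometric mean of the minimax number and $N$.

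## 1 Introduction

To segment a signal is to find the times at which its behavior changes. When the signal lives on the nodes of a graph, the graph suggests where to look. De la Concha, Vayatis and Kalogeratos (2021) made this precise with two hypotheses. The noise is stationary on the graph, so the Graph Fourier Transform (GFT) decorrelates it. The means of all the segments occupy one small unknown set of frequencies. Their method selects this set and the segmentation together, and comes with oracle inequalities for the estimated mean. They leave open the consistency of the change-points, and their theory takes the power spectral density (PSD) as known.

Their model raises a more basic question: does a shared support make changes easier to find? The optimality theory for sparse high-dimensional changes treats them one at a time. Liu et al. (2021) found the testing rate for a single change. Pilliat et al. (2023) showed that all changes can be found once each has energy of order

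$$L+s\log\big(1+\sqrt{pL}/s\big),\tag{1}$$

and that this is optimal. Recent work gives other sparsity-adaptive methods (Maeng et al., 2026) and sharp results for dating one change (Reale et al., 2027). To our knowledge, no result says what can be recovered below (1) when the changes share their support.

We answer this question. If every change must be found, sharing brings nothing and (1) remains the threshold. If fewer than $m$ changes may be missed, the threshold falls with $m$ and approaches its value for a known support. We identify it for all $s$, $p$ and $m$. It is governed by the number of misses, not by their proportion. An unknown PSD costs only a constant factor when the horizon is at least of order $\log p$, and this condition is needed. Finally, we determine how much of the gain survives in polynomial time.

Several neighboring problems are understood. For a known set of tasks, Kolar et al. (2011) recover a shared support, and Ingster and Lepski (2003) and Kotekal and Gao (2024) test for its presence. Our rate contains a term of the same shape as that of Kotekal and Gao. Here, however, the informative times are unknown and each must be certified separately. Butucea et al. (2015) and Knight and Chhor (2026) recover or detect a submatrix whose entries are all elevated, whereas our jumps have arbitrary signs and profiles. Even et al. (2025) study related computational barriers in sparse clustering.

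Section 2 fixes the notation. Section 3 states the problem and describes the detector. Section 4 gives the oracle inequality and the matching lower bounds, and Section 5 treats polynomial time. The proofs are in the Appendix.

## 2 Basic concepts and notations

We write $x^{(i)}$ for the entries of a vector and $\|x\|_I^2=\sum_{i\in I}(x^{(i)})^2$ for $I\subset[p]=\{1,\dots,p\}$. The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to positive universal constants.

**Definition 1.** Let $S=U\Theta U^\top$ be a real symmetric shift operator of a graph with $p$ nodes, for instance its Laplacian. The **GFT** of $y\in\mathbb R^p$ is $\tilde y=U^\top y$. Its coordinates are indexed by the **frequencies** $i\in[p]$.

**Definition 2.** A centered random graph signal is **stationary** if its covariance is $U\operatorname{diag}(P_y)U^\top$. The vector $P_y\in(0,\infty)^p$ is its **PSD**.

All our bounds involve the rate

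$$\rho(m,s,L)=L+\sqrt{sL}+s\Big(\frac um+\sqrt{\frac um}\Big),\qquad u=\log\Big(1+\frac{mpL}{s^2}\Big).\tag{2}$$

With $D(n,x)=\sqrt{nx}+x$, this reads $m\rho=mD(s,L)+sD(m,u)$.

**Property 1.** Let $1\le s\le p$.

1. $\rho$ decreases in $m$ to $L+\sqrt{sL}$, and $m\rho$ increases in $m$.
2. $\rho(m,s,L)\le\rho(m,s,KL)\le K\rho(m,s,L)$ for $K\ge1$.
3. $\rho(1,s,L)$ is of the order of (1).

The first two items follow from the monotonicity and concavity of $\log(1+\cdot)$. For the third, take $m=1$. Then $u+\sqrt u\asymp\log(1+\sqrt{pL}/s)$. Moreover $\sqrt{sL}\lesssim L+s\sqrt u$, because $u\ge L/(2s)$ when $L\le s$.

## 3 Change-point detection with a shared spectral support

### 3.1 Problem formulation

We observe independent signals $y_t\sim\mathcal N(\mu_t,U\operatorname{diag}(P_y)U^\top)$ for $t=1,\dots,T$. The matrix $U$ is known, while $\mu$ and $P_y$ are not. The change-points $\tau_1<\dots<\tau_d$ are the times $t$ with $\mu_{t+1}\ne\mu_t$, and we set $\tau_0=0$, $\tau_{d+1}=T$. The spacing and the standardized jump of $\tau_l$ are

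$$r_l=\min(\tau_l-\tau_{l-1},\tau_{l+1}-\tau_l),\qquad \Delta_l^{(i)}=\big(\tilde\mu^{(i)}_{\tau_l+1}-\tilde\mu^{(i)}_{\tau_l}\big)\big/\sqrt{P_y^{(i)}}.$$

As in Fryzlewicz (2024), detections are reported as intervals.

**Definition 3.** A **detector** is a possibly randomized rule that reports disjoint open subintervals of $(0,T)$. A reported interval containing no change-point is a **false alarm**. The **resolution** $\hat r_l$ is the minimum of $r_l$ and the length of the reported interval containing $\tau_l$, with $\hat r_l=r_l$ if there is no such interval. The change-point $\tau_l$ is **missed** if $\hat r_l=r_l$.

A change that is not missed is alone in its interval, whose midpoint estimates it to within $\hat r_l/2$.

**Definition 4.** For integers $1\le s\le p$, $1\le r\le T$ and for $E>0$, the class $\mathcal F(s,r,E)$ consists of the pairs $(\mu,P_y)$, with any $d\ge0$, such that:

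1. all the $\Delta_l$ are supported in one set of at most $s$ frequencies;
2. $r_l\ge r$ and $r\|\Delta_l\|^2\ge E$ for every $l$.

The **risk** of a detector is

$$R_m=\sup_{\mathcal F(s,r,E)}\mathbb P(\text{there is a false alarm, or at least }m\text{ change-points are missed}).$$

Thus we ask for precision one and recall above $1-m/d$. This is the pattern seen in the hardest experiments of de la Concha et al., where precision stays at one while recall drops.

### 3.2 A detector that learns the support from the changes

The stream is split into five interleaved subsamples. One estimates the noise levels, two propose sets of frequencies, and two test for changes on these sets.

***How to handle $P_y$.*** Let $\hat\sigma_i$ be four times the median of

$$|\tilde y^{(i)}_{10t}-\tilde y^{(i)}_{10t-5}|/\sqrt2,\qquad 1\le t\le T/10.$$

This estimates $(P_y^{(i)})^{1/2}$ only up to a constant factor. That suffices because we use products of independent contrasts, which need no centering (compare Chen and Qin, 2010).

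***Windows.*** A window is an interval $J=(5wj,5w(j+3))\subset(0,T)$, where $j$ is an integer and $w\in\{2,4,8,\dots\}$. Its *scale* is $w_J=w$ and its *type* is $wj\bmod3$. The types form the three dyadic lattices of Lerner and Nazarov (2019). Let $\psi_J$ equal $-(3w)^{-1/2}$ on the first half of $\{wj+1,\dots,wj+3w\}$, $(3w)^{-1/2}$ on the second half, and $0$ elsewhere. For $b=1,\dots,4$, a set $A$ of windows and $F\subset[p]$, put

$$X^{(i)}_{J,b}=\frac1{\hat\sigma_i}\sum_t\psi_J(t)\,\tilde y^{(i)}_{5(t-1)+b},$$

$$Z(A,F)=\sum_{J\in A,\,i\in F}X^{(i)}_{J,1}X^{(i)}_{J,2},\qquad Z'(A,F)=\sum_{J\in A,\,i\in F}X^{(i)}_{J,3}X^{(i)}_{J,4}.$$

***Models.*** Fix a level $\delta\in(0,1/2]$ and a search depth $M\in\{1,2,\dots,\infty\}$. The detector makes one *run* for each type and each scale $w$. The run uses the set $\mathcal W$ of windows of that type with scale at least $w$, and is skipped if $\mathcal W$ is empty. Put $L_w=\log(T/(w\delta))$, and let $B_w$ be the set of windows of scale $w$ of all three types.

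A *model* is a triple $\omega=(B,m,k)$ with $0\le k\le\lceil\log_2p\rceil$, such that either

- $B\subset\mathcal W$ and $1\le m=|B|\le M$, or
- $B=B_w$ and $1\le m\le|\mathcal W|$.

Let $q_k=\lceil2^{-k}p\rceil$, and let $F_\omega$ consist of the $q_k$ frequencies with the largest scores $Z(B,\{i\})$. Define

$$x_\omega=mL_w+k,\qquad\pi_\omega=e^{-2x_\omega},\qquad\eta_\omega=\min\Big(\frac12,\sqrt{\frac{x_\omega}{mq_k}}\Big),$$

$$e_J(\omega)=\exp\big(\eta_\omega Z'(\{J\},F_\omega)-\eta_\omega^2q_k-4L_w\big).$$

**Algorithm 1: Shared-Support GS change-point detector (SSGS)**

1. Compute the GFT, the $\hat\sigma_i$ and the contrasts $X_{J,b}$.
2. In each run, start from $\mathcal V=\mathcal W$ and repeat the following.
   - Draw a model $\omega$ and a set $R\subset\mathcal V$ with probability proportional to $\pi_\omega\prod_{J\in R}e_J(\omega)$.
   - If $R=\emptyset$, end the run. Otherwise flag the windows of $R$ and remove them from $\mathcal V$.
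3. Go through all flagged windows by increasing length. Report each one that is disjoint from those already reported.

The normalizing constant in Step 2 is

$$Q(\mathcal V)=\sum_\omega\pi_\omega\prod_{J\in\mathcal V}(1+e_J(\omega)).$$

Given $\omega$, the windows enter $R$ independently. The running time is therefore $T^{M+O(1)}p^{O(1)}$.

Step 2 deals with the main difficulty. There are exponentially many models, so a window with no change will look significant under some of them. A Bonferroni correction over all models would destroy the gain. Sampling makes the windows in $R$ share the price $\log(1/\pi_\omega)$, while each window keeps its own error guarantee (Lemma 4).

The weights $\pi_\omega$ follow Birgé and Massart (2001), and the $e_J(\omega)$ are rescaled e-values (Vovk and Wang, 2021). Selecting at random to preserve validity is an idea from differential privacy (McSherry and Talwar, 2007; Dwork et al., 2015). Screening and testing on separate samples appears in Wasserman and Roeder (2009). Step 3 is a variant of the aggregation rule of Pilliat et al. (2023).

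## 4 Oracle inequality and minimax optimality

The first result makes no sparsity assumption.

**Theorem 1.** *Assume $T\ge C\log(p/\delta)$ and $d\le T/50$. With probability at least $1-\delta$, SSGS raises no false alarm and*

$$\frac1{|A|}\sum_{l\in A}\hat r_l\,\|\Delta_l\|_I^2\;\le\;C\,\rho\Big(|A|,\,|I|,\,\log\frac T{r\delta}\Big)\tag{3}$$

*simultaneously for all $r\ge60$, all nonempty $I\subset[p]$, and all nonempty $A\subset\{l:\hat r_l\ge r\}$ with $|A|\le M$.*

Thus no group of poorly located changes can carry much energy on any small set of frequencies. Since $A$ and $I$ are arbitrary, this covers approximate sparsity, unequal spacings, and several families of changes with different supports.

Taking $A=\{l\}$ and $I=\operatorname{supp}\Delta_l$ recovers the guarantee (1) for $r_l\ge60$, now with an unknown PSD. It also gives the consistency asked for by de la Concha et al. Suppose that $r_l$ and $r_l\|\Delta_l\|^2/\rho(1,\|\Delta_l\|_0,\log(T/(r_l\delta)))$ tend to infinity uniformly in $l$. Apply (3) with $r=\varepsilon r_l$ for any fixed $\varepsilon\in(0,1)$. On the event of the theorem, exactly $d$ intervals are eventually reported and $\max_l\hat r_l/r_l\to0$.

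The new phenomenon appears for $|A|>1$. The next result shows that (3) is sharp there too.

**Theorem 2.** *If $1\le m\le cT/r$ and $E\le c\,\rho(m,s,\log(T/r))$, then every detector has $R_m>1/4$. This holds even if it is given $P_y$, $s$, $r$ and $E$.*

Let $m^*$ be the smallest $m\ge0$ such that some detector has $R_{m+1}\le1/4$. It is the minimax number of missed change-points.

**Corollary 1.** *Let $N=T/r\ge2$, $L=\log N$, $r\ge60$ and $T\ge C\log(2p)$.*

1. *For $1\le m\le cN$, the infimum of the energies $E$ at which $R_m\le1/4$ is achievable is of order $\rho(m,s,L)$.*
2. *If $C(L+\sqrt{sL})\le E\le c\sqrt{pL}$, then*

$$1+m^*\asymp1+\min\Big\{N,\ \Big(\frac sE+\frac{s^2}{E^2}\Big)\log\frac{pL}{E^2}\Big\}.$$

*SSGS with $M=\infty$ and $\delta=1/4$ attains both rates.*

Outside this range the answer is immediate from the two theorems: $m^*=0$ if $E\ge C(L+\sqrt{pL})$, and $1+m^*\asymp N$ if $E\le c(L+\sqrt{sL})$.

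The lower bound allows a known PSD and the upper bound does not use it. Ignorance of the PSD therefore costs only a constant when $T\ge C\log(2p)$. This fails for shorter streams.

**Proposition 1.** *Let $s=1$, $r\le T/3$ and $E=T\big((p/8)^{2/T}/e-1\big)>0$. Every detector that does not know $P_y$ has $R_1\ge3/8$.*

When $T=o(\log p)$, this energy is of larger order than $\rho(1,1,L)\asymp\log p$.

## 5 Polynomial-time detection

At depth $M=1$, SSGS runs in polynomial time. It still pools information through the models built on $B_w$.

**Theorem 3.** *Let $(\mu,P_y)\in\mathcal F(s,r,E)$ with $60\le r\le T/2$ and $T\ge C\log(p/\delta)$. Put $N=T/r$, $L=\log(N/\delta)$ and $\lambda=L+\log p$, and assume $E\ge C(L+\sqrt{sL})$. With probability at least $1-\delta$, SSGS with $M=1$ raises no false alarm and misses at most $C(s/E)(\sqrt{N\lambda}+\lambda)$ change-points.*

To show that the factor $\sqrt N$ is needed, we use two standard conjectures; see Brennan and Bresler (2020, Section 2). Real arithmetic and Gaussian sampling have unit cost. We call a sequence of testing problems *hard* if no randomized polynomial-time test has error probabilities adding up to at most $1/2+o(1)$.

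- **Planted clique.** It is hard to distinguish $G(n,1/2)$ from the same graph with a uniformly placed clique of size $o(\sqrt n)$.
- **Bipartite planted clique.** Let $n$ and $p$ be polynomially related. It is hard to distinguish an $n\times p$ matrix of fair bits from the same matrix with a uniformly placed all-ones submatrix of size $o(\sqrt n)\times o(\sqrt p)$.

Let $N=T/r\to\infty$, with $60\le r\le N^{O(1)}$ and

$$s=N^{\alpha+o(1)},\qquad E=N^{\beta+o(1)},\qquad p=N^{\gamma+o(1)},\qquad\alpha,\beta,\gamma>0.$$

**Theorem 4.** *Let $\beta<\min(\alpha,\gamma/2)$, and let $m\le N^\zeta$ for some $\zeta<\min(1,\alpha-\beta+1/2)$. Under the bipartite planted clique conjecture, no polynomial-time detector has $R_m\le1/4$ for all large $N$, even if $P_y$ is known. If $\beta+1/2<\min(1,\gamma)$, the ordinary planted clique conjecture suffices.*

Theorems 1 to 4 give the optimal number of misses up to factors $N^{o(1)}$.

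| Energy | Any detector | Polynomial time |
|---|---|---|
| $\beta<\alpha/2$ | $N$ | $N$ |
| $\alpha/2<\beta<\min(\alpha,\gamma/2)$ | $\min\{N,(s/E)^2\}$ | $\min\{N,(s/E)\sqrt N\}$ |
| $\beta>\min(\alpha,\gamma/2)$ | $0$ | $0$ |

Only the lower bound in the middle right entry is conditional.

For example, take $p=N$, $s=N^{0.5}$ and $E=N^{0.4}$, with a number of changes of order $N$. This energy is polynomially below (1). Nevertheless, all but $N^{0.2+o(1)}$ changes can be found, and all but $N^{0.6+o(1)}$ can be found in polynomial time. Both exponents are optimal, the second under the ordinary planted clique conjecture.

## 6 Conclusion

A shared spectral support does not help to find the hardest change in a stream, but it limits how many changes can be hard. We determined that limit up to constants, without knowledge of the PSD, and found its polynomial-time counterpart. The arguments apply to any known orthonormal basis that diagonalizes the noise covariance. We have not optimized the constants or tested the detector numerically. Sharp constants, non-Gaussian noise and temporal dependence remain open.

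## References

- Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.
- Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.
- Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. arXiv:1806.07508.
- Butucea, C., Ingster, Y. and Suslina, I. (2015). Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. arXiv:1303.5647.
- Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.
- de la Concha, A., Vayatis, N. and Kalogeratos, A. (2021). Offline detection of change-points in the mean for stationary graph signals. *AISTATS*. arXiv:2006.10628.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
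- Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
- Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. *J. Amer. Statist. Assoc.* 119.
- Ingster, Y. and Lepski, O. (2003). Multichannel nonparametric signal detection. *Math. Methods Statist.* 12.
- Knight, P. and Chhor, J. (2026). Minimax optimal submatrix detection: sharp non-asymptotic rates. arXiv:2605.09569.
- Kolar, M., Lafferty, J. and Wasserman, L. (2011). Union support recovery in multi-task learning. *J. Mach. Learn. Res.* 12.
- Kotekal, S. and Gao, C. (2024). Minimax signal detection in sparse additive models. arXiv:2304.09398.
- Lerner, A. and Nazarov, F. (2019). Intuitive dyadic calculus: the basics. *Expo. Math.* 37.
- Liu, H., Gao, C. and Samworth, R. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49.
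- Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.
- Maeng, H., Wang, T. and Fryzlewicz, P. (2026). High-dimensional sparsity-adaptive multiple change-point detection. arXiv:2607.20928.
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* 17.
- Reale, M., Price, C. and Robertson, B. (2027). Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.
- Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49.
- Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* 37.

## Appendix A. Proof of Theorems 1 and 3

We begin with four lemmas. Write $\sigma_i^2=P_y^{(i)}$ and $v_i=\sigma_i^2/\hat\sigma_i^2$.

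**Lemma 1.** *Under the assumptions of Theorem 1, with probability at least $1-\delta/2$, all the $v_i$ lie in $[1/64,1]$.*

*Proof.* The $n=\lfloor T/10\rfloor$ normalized differences defining $\hat\sigma_i$ are independent Gaussians of variance $\sigma_i^2$. At most $d\le n/4$ of them have a nonzero mean. Whatever its mean, each has modulus below $\sigma_i/4$ with probability at most $0.2$. The expected number with modulus above $2\sigma_i$ is at most $n/4+0.05n$. By Hoeffding's inequality, the median leaves $[\sigma_i/4,2\sigma_i]$ with probability at most $2e^{-0.08n}$. Sum over $i$. ∎

From now on we condition on the fifth subsample $(y_{5t})_t$ and assume that this event holds. Put $\theta_l^{(i)}=\sqrt{v_i}\,\Delta_l^{(i)}$.

A window is *empty* if it contains no change-point. The window $(5wj,5w(j+3))$ is *central* if it contains exactly one change-point $\tau_{l(J)}$, and $5w(j+1)\le\tau_{l(J)}<5w(j+2)$. For a set $A$ of central windows, let

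$$g(A,F)=\sum_{J\in A}w_J\|\theta_{l(J)}\|_F^2.$$

**Lemma 2.**

1. *As $J$ ranges over one type and $b$ over $\{1,\dots,4\}$, the $X_{J,b}$ are independent Gaussian vectors with covariance $\operatorname{diag}(v)$.*
2. *If $J$ is empty, then $\mathbb EX_{J,b}=0$. If $\tau_l$ is the only change-point in $J$, then $\mathbb EX_{J,b}=c_{J,b}\theta_l$ with $0\le c_{J,b}\le\sqrt{3w_J/4}$. If $J$ is central, then also $c_{J,b}\ge\sqrt{w_J/3}$.*
3. *Suppose no empty window is flagged, and let $w$ be a scale with $30w\le\hat r_l$. Then $\tau_l$ lies in a central window of scale $w$ that is flagged in no run.*

*Proof.* (1) It suffices to show that the $\psi_J$ of one type are orthonormal. At equal scales their supports are disjoint. Take $J,J'$ with scales $w>w'$. The numbers $wj$, $wj+3w/2$, $wj+3w$ and $w'j'$ are multiples of $w'$ and are congruent modulo $3$. They are therefore congruent modulo $3w'$. So $\psi_J$ is constant on the support of $\psi_{J'}$, and $\psi_{J'}$ sums to zero.

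(2) The empty case holds because $\psi_J$ sums to zero. Otherwise, let $n_b$ of the $3w$ times used by $X_{J,b}$ be at most $\tau_l$. Then $c_{J,b}=\min(n_b,3w-n_b)/\sqrt{3w}$. For a central window, $w\le n_b\le2w$.

(3) Take $j=\lfloor\tau_l/(5w)\rfloor-1$. This window lies within distance $10w<r_l$ of $\tau_l$, so it is contained in $(0,T)$ and is central. If it were flagged, it would meet a reported window of length at most $15w$. That window contains a change-point within distance $25w<r_l$ of $\tau_l$, which must be $\tau_l$ itself. Then $\hat r_l\le15w$, a contradiction. ∎

**Lemma 3.** *Let $X\sim\mathcal N(a,V)$ and $X'\sim\mathcal N(a',V)$ be independent in $\mathbb R^n$, with $V$ diagonal and $V\preceq I$. Put $\nu=n+\|a\|^2+\|a'\|^2$. For $|\eta|\le1/2$,*

$$\log\mathbb Ee^{\eta\langle X,X'\rangle}\le\eta\langle a,a'\rangle+\eta^2\nu.$$

*Consequently $|\langle X,X'\rangle-\langle a,a'\rangle|\le2D(\nu,x)$ with probability at least $1-2e^{-x}$.*

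*Proof.* In one dimension, with variance $v$, Gaussian integration gives

$$\log\mathbb Ee^{\eta XX'}=-\tfrac12\log(1-\eta^2v^2)+\frac{\eta aa'+\eta^2v(a^2+a'^2)/2}{1-\eta^2v^2}.$$

The first term is at most $\eta^2$. The second exceeds $\eta aa'$ by at most $\frac43(\frac14+\frac12)\eta^2(a^2+a'^2)$. Sum over the coordinates. For the tail bound, use Chernoff's inequality with $|\eta|=\min(1/2,\sqrt{x/\nu})$. ∎

Fix a set $A$ of central windows of one type and a set $F$, and write $g=g(A,F)$. By Lemma 2, the mean of $Z(A,F)$ lies in $[g/3,3g/4]$, and $\nu\le|A||F|+3g/2$. Since $2\sqrt{3gx/2}\le g/6+9x$, with probability at least $1-2e^{-x}$,

$$g/6-11D(|A||F|,x)\le Z(A,F)\le g+11D(|A||F|,x).\tag{4}$$

The same holds for $Z'$.

Now fix a run, and write $L=L_w$ until Step 4 below. We have $e^L\ge30$ and $|\mathcal W|\le2T/(15w)\le e^L-1$. Hence the run has at most $e^L$ rounds, and $\mathcal W$ has at most $e^{mL}$ subsets of size $m$. Moreover,

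$$\sum_\omega\pi_\omega\le\sum_{m\ge1}\sum_{k\ge0}2e^{-mL-2k}\le1.$$

**Lemma 4.** *With probability at least $1-2e^{-2L}$, the run flags no empty window and ends with $Q(\mathcal V)\le e^{3L}$.*

*Proof.* In a round with $Q(\mathcal V)>e^{3L}$, the probability of drawing $R=\emptyset$ is $\sum_\omega\pi_\omega/Q(\mathcal V)\le e^{-3L}$. So the second assertion fails with probability at most $e^{-2L}$.

For the first assertion, condition also on subsamples 1 and 2. This fixes the sets $F_\omega$. By Lemma 2, the families $(e_J(\omega))_\omega$ are then independent over $J\in\mathcal W$. Fix an empty window $J$. Lemma 3 gives $\mathbb Ee_J(\omega)\le e^{-4L}$ for every $\omega$.

Consider an auxiliary run with the same models, started from $\mathcal W\setminus\{J\}$. Denote the models it draws by $\omega'_1,\omega'_2,\dots$. This run is independent of $(e_J(\omega))_\omega$.

Take any sequence of draws $(\omega_1,R_1),\dots,(\omega_t,R_t)$ of the true run with $J\in R_t$, and let $\mathcal V_1,\dots,\mathcal V_t$ be the successive values of $\mathcal V$. Since $Q(\mathcal V)\ge Q(\mathcal V\setminus\{J\})$, the probability of this sequence given the data is

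$$\prod_{n=1}^t\frac{\pi_{\omega_n}\prod_{K\in R_n}e_K(\omega_n)}{Q(\mathcal V_n)}\;\le\;e_J(\omega_t)\prod_{n=1}^t\frac{\pi_{\omega_n}\prod_{K\in R_n\setminus\{J\}}e_K(\omega_n)}{Q(\mathcal V_n\setminus\{J\})}.$$

The last product is the probability that the auxiliary run begins with $(\omega_1,R_1),\dots,(\omega_t,R_t\setminus\{J\})$. Distinct sequences give distinct beginnings. Summing over the sequences and averaging over the data,

$$\mathbb P(J\text{ is flagged})\le\mathbb E\sum_te_J(\omega'_t)\le e^L\cdot e^{-4L}.$$

A union bound over $J$ finishes the proof. ∎

***Proof of Theorem 1.***

*Step 1: unflagged windows have little energy in any model.* Given subsamples 1 and 2, apply (4) to $Z'(A,F_\omega)$ with $x=5x_\omega$. Do so for every model $\omega=(B,m,k)$ and every set $A\subset\mathcal W$ of $m$ central windows. The total failure probability is at most $\sum_\omega2e^{mL-5x_\omega}\le2e^{-2L}$.

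Suppose that no window of $A$ is flagged. Lemma 4 gives $\pi_\omega\prod_{J\in A}e_J(\omega)\le e^{3L}$. Taking logarithms,

$$Z'(A,F_\omega)\le\eta_\omega mq_k+9x_\omega/\eta_\omega\lesssim D(mq_k,x_\omega).$$

Together with (4), this gives

$$g(A,F_\omega)\lesssim D(mq_k,mL+k)\le mD(q_k,L)+\sqrt{mq_kk}+k.\tag{5}$$

*Step 2: screening loses little energy.* For a set $A\subset\mathcal W$ of $m\ge1$ central windows, let $I_{A,s}$ maximize $g(A,I)$ over $|I|=s$. Apply (4) to $Z(A,F)$, for all such $A$, in two families of cases:

- all $k$ and all $F$ with $|F|=q_k$, with $x=4mL+k+q_k(1+k)$;
- all $s$ and all $F\subset I_{A,s}$, with $x=4mL+2s$.

Since $\binom p{q_k}\le(ep/q_k)^{q_k}\le e^{q_k(1+k)}$, each family fails with probability at most $e^{-2L}$.

Let $m\le M$, $q=q_k\ge s$ and $\omega=(A,m,k)$, and put $F=I_{A,s}\setminus F_\omega$. Each score in $F$ is at most the average score in $F_\omega$. Hence

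$$Z(A,F)\le(s/q)\max\{Z(A,F_\omega),0\}.$$

Bound the left side from below by the second family, and the right side from above by the first. We obtain

$$g(A,F)\lesssim g(A,F_\omega)+\frac sqD\big(mq,\,mL+q(1+k)\big)+D(ms,mL+s).$$

Because $s\le q$, it follows that

$$g(A,I_{A,s})\lesssim g(A,F_\omega)+mD(s,L)+sD(m,1+k).\tag{6}$$

*Step 3: choice of the model.* We claim that every set $A\subset\mathcal W$ of $m\le M$ unflagged central windows satisfies

$$g(A,I)\lesssim m\rho(m,s,L)\qquad\text{whenever }|I|=s.\tag{7}$$

Let $u$ be as in (2). Suppose first that $s^2\ge mpL$. Take $k=0$, so that $F_\omega=[p]$. Then (5) gives $g(A,I)\lesssim m\sqrt{pL}+mL$. Since $u\ge mpL/(2s^2)$, we have $m\sqrt{pL}\lesssim s\sqrt{mu}$, and (7) follows.

Suppose now that $s^2<mpL$. Put $q^*=\max\{s,s^2/(mL)\}\le p$, and take the largest $k$ with $q_k\ge q^*$. Then

$$q_k\le2q^*\le2s^2,\qquad2^k\le2p/q^*\le2mpL/s^2.$$

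As $u\ge\log2$, the second bound gives $1+k\lesssim u$. The first then gives

$$m\sqrt{q_kL}\lesssim m\sqrt{sL}+s\sqrt m,\qquad\sqrt{mq_kk}\lesssim s\sqrt{mu}.$$

Substituting in (5) and (6) proves (7).

*Step 4: back to the change-points.* The events used in one run fail with probability at most $6e^{-2L_w}\le e^{-L_w}$. Summing over the three types and the scales $w\le T/15$ gives at most $2\delta/5$. With Lemma 1, all events hold with probability at least $1-\delta$. There is then no false alarm.

Let $A,I,r$ be as in the theorem. Let $w_l$ and $w$ be the largest powers of two with $30w_l\le\hat r_l$ and $30w\le r$. Then $w_l\ge w\ge2$. By Lemma 2, each $l\in A$ has an unflagged central window $J_l$ of scale $w_l$. These windows are distinct, and

$$g(\{J_l\},I)\ge\frac{\hat r_l\|\Delta_l\|_I^2}{60\cdot64}.$$

Split them by type and apply (7) in the runs of scale $w$. Since $r\le T/2$, we have $L_w\le\log(60T/(r\delta))\lesssim\log(T/(r\delta))$. Property 1 now yields (3). ∎

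***Proof of Theorem 3.*** Since $d\le T/60$, we may work on the events above. Let $w$ be the largest power of two with $30w\le r$, so that $L_w\asymp L$. Let $I$ be the common support, and put $G_i=w\sum_l(\theta_l^{(i)})^2$.

Each window of $B_w$ contains at most one change-point, and $B_w$ has at most $4N$ windows of each type. Each change-point lies in at most one of these windows per type, and is central in one of them. By Lemma 2, the mean of $Z(B_w,\{i\})$ is at least $G_i/3$, and it is zero for $i\notin I$.

Apply Lemma 3 to each type and each $i$, with $\nu\le4N+3G_i/2$ and $x=3L_w+\log p$. This adds at most $e^{-2L_w}$ to the failure probability, which the bound in Step 4 allows. We get

$$Z(B_w,\{i\})\ge G_i/6-CD(N,\lambda)\ \text{ for all }i,\qquad Z(B_w,\{i\})\le CD(N,\lambda)\ \text{ for }i\notin I.$$

Choose $k$ with $s\le q_k\le2s$, and let $F$ be the set of the $q_k$ frequencies with the largest scores. If $i\in I\setminus F$, then $F$ contains a frequency outside $I$ whose score is at least that of $i$. Hence $G_i\lesssim D(N,\lambda)$.

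By Lemma 2, each missed change has an unflagged central window of scale $w$. Let $A$ be those of one type, and suppose $m=|A|\ge1$. Use (5) with $\omega=(B_w,m,k)$, for which $F_\omega=F$. Since $m\le N$ and $k\lesssim\lambda$,

$$mE\lesssim g(A,I)\le g(A,F)+\sum_{i\in I\setminus F}G_i\lesssim mD(s,L)+sD(N,\lambda).$$

The hypothesis on $E$ lets us absorb the term $mD(s,L)$ into the left side. Summing over the three types concludes the proof. ∎

## Appendix B. Proof of Theorem 2, Corollary 1 and Proposition 1

The lower bounds share one construction. Cut the time axis into $n=\lfloor T/(3r)\rfloor$ consecutive *cells* of length $3r$. Given vectors $\xi_1,\dots,\xi_n\in\mathbb R^p$, let the standardized spectral mean equal $\xi_j/\sqrt r$ at the middle $r$ times of cell $j$, and zero elsewhere.

Cell $j$ is *active* if $\xi_j\ne0$. It then contains two change-points, each with $r_l=r$ and $r\|\Delta_l\|^2=\|\xi_j\|^2$. For known $P_y$, the normalized sums $X_j\sim\mathcal N(\xi_j,I_p)$ over the middle times are sufficient statistics.

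A cell is *marked* if it contains a reported interval. A marked inactive cell implies a false alarm. An unmarked active cell implies two missed change-points.

***Proof of Theorem 2.*** Let $N=T/r$, $L=\log N$ and $a^2=E/s$. Take $s$ disjoint blocks of $b=\lfloor p/s\rfloor$ frequencies, and form the support by choosing one frequency uniformly in each block. In an active cell, $\xi_j$ has independent uniform entries $\pm a$ on this support. All these signals belong to $\mathcal F(s,r,E)$.

*Step 1: reduction to one additional cell.* Let $\mathcal C$ be a uniform set of $m-1$ cells. Let $\mathbb P_0$ be the joint law of $\mathcal C$ and the data when the active set is $\mathcal C$. Let $\mathbb P_1$ be their law when one further cell $j^*$, uniform among the $n'=n-m+1$ others, is also active.

Suppose $R_m\le1/4$, and consider the event that some cell outside $\mathcal C$ is marked. Under $\mathbb P_0$ it has probability at most $1/4$. Under $\mathbb P_1$, more than half of the $m$ active cells are marked with probability at least $3/4$. Given the active set and the data, $j^*$ is uniform in that set. So the event has probability at least $3/8$ under $\mathbb P_1$. Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1/8$, which forces $\chi^2(\mathbb P_1\|\mathbb P_0)\ge1/16$.

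*Step 2: the divergence.* For one active entry, the likelihood ratio is $f(x)=e^{-a^2/2}\cosh(ax)$. Under $\mathcal N(0,1)$ it has mean $1$ and second moment $e^h$, where

$$h=\log\cosh a^2\le\min(a^2,a^4).$$

The variables $\mathcal C$ and $(X_j)_{j\in\mathcal C}$ have the same law under both measures. Given these variables, the posterior law of the support is a product over the blocks. Within a block, its weights $\nu_i$ are proportional to $\Lambda_i=\prod_{j\in\mathcal C}f(X_j^{(i)})$. Therefore

$$\frac{d\mathbb P_1}{d\mathbb P_0}=\frac1{n'}\sum_{j\notin\mathcal C}\ \prod_{\text{blocks}}\ \sum_{i\in\text{block}}\nu_if(X_j^{(i)}).$$

Under $\mathbb P_0$, the $n'$ terms are conditionally independent with mean one. Each block factor has conditional second moment $1+(e^h-1)\sum_i\nu_i^2$. The blocks are independent given $\mathcal C$, so

$$\chi^2(\mathbb P_1\|\mathbb P_0)\le\frac{\big(1+(e^h-1)\varrho\big)^s}{n'},\qquad\varrho=\mathbb E_0\sum_{i\in\text{block}}\nu_i^2\le1.\tag{8}$$

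*Step 3: the posterior overlap.* Reale et al. (2027, Lemma 3.1) bound a similar overlap for a single change. Under pure noise, the $\Lambda_i$ are independent with mean $1$ and second moment $e^{(m-1)h}$. The true law of a block has density $b^{-1}\sum_i\Lambda_i$ with respect to pure noise. By symmetry,

$$\varrho=\mathbb E_{\rm noise}\Big[\Lambda_1^2\Big/\sum_i\Lambda_i\Big].$$

Let $b\ge2$. The event $\sum_{i\ge2}\Lambda_i\ge(b-1)/2$ contributes at most $2e^{(m-1)h}/(b-1)$. On its complement, bound the ratio by $\Lambda_1$. By independence and Chebyshev's inequality, the complement contributes at most $4e^{(m-1)h}/(b-1)$. Thus

$$\varrho\le12e^{(m-1)h}/b\le24(s/p)e^{(m-1)h},\tag{9}$$

and this is trivially true for $b=1$.

*Step 4: conclusion.* Let $c\le1/192$. The hypothesis $E\le c\rho$ implies $a^2\le2c(t+\sqrt t)$ for $t=L/s$ or for $t=u/m$. Treating $t\ge1$ and $t<1$ separately gives $h\le4ct$.

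If $t=L/s$, the numerator in (8) is at most $e^{sh}\le e^{L/2}$.

If $t=u/m$, then $mh\le u/2$. Use (9), together with $e^h-1\le he^h$ and $ue^{u/2}\le e^u-1$. The logarithm of the numerator is at most

$$\frac{24s^2}p\,he^{mh}\le\frac{96c\,s^2}{mp}(e^u-1)=96cL\le L/2.$$

For small $c$ we have $n'\ge N/12$. In both cases, then, $\chi^2\le12/\sqrt N\le12\sqrt c$, because $1\le m\le cN$. For $c$ small enough this contradicts Step 1. ∎

***Proof of Corollary 1.*** If SSGS misses $m$ changes on the event of Theorem 1, then (3) applied to them gives $E\lesssim\rho(m,s,L)$. With Theorem 2, this proves the first item.

For the second item, put

$$t=E/s,\qquad y=\min(t,t^2),\qquad\Lambda=pL/E^2,\qquad H=(t^{-1}+t^{-2})\log\Lambda.$$

Then $\log\Lambda\le yH\le2\log\Lambda$, and $u=\log(1+mt^2\Lambda)$ satisfies

$$\log(1+my\Lambda)\le u\le\log\Lambda+2\log(1+my).$$

Let $K$ be a large constant, and choose the constant $c$ of the second item so that $\Lambda\ge K^2$.

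If $m\ge KH$, then $my\ge K\log\Lambda\ge K$. Hence $u/m\le\varepsilon y$ with $\varepsilon=(1+2\log(1+K))/K$, and $\rho\le D(s,L)+2\sqrt\varepsilon E$. For large $K$ and $C$, Theorem 1 gives $R_m\le1/4$. No detector can miss more than $d\le N$ changes, so the upper bound follows.

If $1\le m\le H/K$, then $my\le2K^{-1}\log\Lambda$. Since $z\mapsto\log(1+z\Lambda)/z$ decreases, $u/(my)\ge K/4$. Hence $\rho\ge\sqrt KE/2$. For large $K$, Theorem 2 gives $m^*\ge m$ as long as $m$ is also at most a small constant times $N$. ∎

***Proof of Proposition 1.*** Let $v=1+E/T$. Under $\mathbb P_0$ the mean is zero, and the $P_y^{(i)}$ are independent and uniform on $\{1,v\}$. Under $\mathbb P_1$, one uniformly chosen frequency $i$ instead has variance $1$ and $\xi_1^{(i)}=\sqrt E$.

The time series at that frequency has a mean $z\in\mathbb R^T$ with $\|z\|^2=E$. Its density relative to its law under $\mathbb P_0$ is at most

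$$2v^{T/2}\sup_x\exp\Big(\frac{\|x\|^2}{2v}-\frac{\|x-z\|^2}2\Big)=2v^{T/2}e^{E/(2(v-1))}=2(ev)^{T/2}=p/4.$$

The full likelihood ratio is an average of $p$ independent such densities. So $\chi^2\le1/4$ and $\mathrm{TV}\le1/4$. To succeed, a detector must report nothing under $\mathbb P_0$ and something under $\mathbb P_1$. Hence $2R_1\ge3/4$. ∎

## Appendix C. Proof of Theorem 4

We hide the planted instance among simulated copies of itself. A detector that finds most of the changes cannot avoid the genuine copy.

Use the $n$ cells of Appendix B with $P_y\equiv1$, and set

$$a=\frac1{\log(np)},\quad\kappa=\Big\lfloor\frac{\sqrt n}{\log n}\Big\rfloor,\quad s_0=\Big\lceil\frac E{a^2}\Big\rceil,\quad K=\min\Big\{\Big\lfloor\frac s{4s_0}\Big\rfloor,\lfloor\sqrt n\rfloor\Big\}.$$

Then $s_0=o(\sqrt p)$, $K\kappa=o(n)$ and $K\kappa=N^{\min(1,\alpha-\beta+1/2)+o(1)}$. In particular $m=o(K\kappa)$. Assume that some polynomial-time detector has $R_m\le1/4$ for all large $N$.

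*Step 1: the input.* We start from an $n\times p$ matrix of fair bits. Under the alternative, a random rectangle $A_1\times F_1$ is set to one. For the bipartite conjecture, take $|A_1|=\kappa$ and $|F_1|=s_0$.

For the ordinary conjecture, take a graph on $2n$ vertices, with clique size $4\kappa$ under the alternative. Use the edges between the first $n$ vertices and the next $p_0=\lceil s_0n/\kappa\rceil$ vertices, and fill the remaining columns with fair bits. This is possible because $p_0=N^{\beta+1/2+o(1)}\le\min(n,p)$. The sizes $|A_1|$ and $|F_1|$ are then hypergeometric, with means $2\kappa$ and $(2+o(1))s_0$.

In both cases the law of $(A_1,F_1)$ can be sampled, and each cell lies in $A_1$ with probability at most $2\kappa/n$. By Chernoff's bound, outside an event of probability $o(1/n)$,

$$|A_1|\ge\kappa,\qquad s_0\le|F_1|\le4s_0.\tag{10}$$

*Step 2: from bits to Gaussians.* We use a rejection kernel, as in Ma and Wu (2015) and Brennan et al. (2018). Let $\varphi_a$ be the $\mathcal N(a,1)$ density. Replace each one by a draw from $\varphi_a$, and each zero by a draw from the density

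$$\frac{(2\varphi_0-\varphi_a)_+}{1+\varepsilon},\qquad\varepsilon=\int(\varphi_a-2\varphi_0)_+\le e^{-c/a^2}.$$

A fair bit is mapped to within total variation $\varepsilon$ of $\mathcal N(0,1)$, and $np\varepsilon\to0$. The second density is sampled by rejection from $\varphi_0$, with acceptance probability at least $1/2$. Stopping after $\lceil\log^2(np)\rceil$ trials per entry costs $o(1)$ in total variation.

Up to an error $o(1)$, we thus hold standard Gaussian noise, to which $a\mathbf 1_{A_1}\mathbf 1_{F_1}^\top$ is added under the alternative.

*Step 3: the test.* Draw independent pairs $(A_k,F_k)$, $2\le k\le K$, with the law of $(A_1,F_1)$. Add $a\sum_{k\ge2}\mathbf 1_{A_k}\mathbf 1_{F_k}^\top$ to the matrix, and call its rows $X_j$.

Draw independent $\epsilon_t\sim\mathcal N(0,I_p)$. At the middle times of cell $j$, put $\tilde y_t=X_j/\sqrt r+\epsilon_t-\bar\epsilon_j$, where $\bar\epsilon_j$ is the average of $\epsilon_t$ over those times. Elsewhere put $\tilde y_t=\epsilon_t$. This is the stream of Appendix B, with $\xi_j$ the mean of $X_j$.

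With probability $1-o(1)$, all the rectangles satisfy (10). The support then has size at most $4Ks_0\le s$, and each active cell has $\|\xi_j\|^2\ge a^2s_0\ge E$. So the signal lies in $\mathcal F(s,r,E)$ under both hypotheses.

Run the detector, and reject the null if it marks a cell outside $A_2\cup\dots\cup A_K$.

*Step 4: the errors.* Under the null, a rejection implies a false alarm. It has probability at most $1/4+o(1)$.

Under the alternative, let $O_k=A_k\setminus\bigcup_{k'\ne k}A_{k'}$. Given $A_1$, the expected size of $A_1\setminus O_1$ is at most $|A_1|\cdot2K\kappa/n=o(|A_1|)$. Hence $|O_1|\ge\kappa/2$ with probability $1-o(1)$.

Call an index $k$ *overlooked* if $|O_k|\ge\kappa/2$ and no cell of $O_k$ is marked. The sets $O_k$ are disjoint, and each overlooked index accounts for at least $\kappa$ missed changes. If fewer than $m$ changes are missed, at most $m/\kappa$ indices are overlooked.

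The $K$ rectangles are independent and identically distributed, and the law of the stream is symmetric in them. Therefore

$$\mathbb P(\text{index }1\text{ is overlooked})\le\frac14+o(1)+\frac m{K\kappa}=\frac14+o(1).$$

The test rejects whenever a cell of $O_1$ is marked. Its two error probabilities thus add up to at most $1/2+o(1)$. It runs in polynomial time, which contradicts the conjecture. ∎
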